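\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Hf}{\bar H_{\mathrm{floor}}}
\newcommand{\Hd}{\bar H_{\mathrm{dith}}}
\newcommand{\el}{\varepsilon_{\mathrm{lat}}}
\newcommand{\eg}{\varepsilon_{\mathrm{Gauss}}}
\DeclareMathOperator{\round}{round}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Var}{Var}

\title{A uniform asymptotic expansion for the entropy rate of a\\ quantized stationary Gaussian process}
\author{Claude}
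\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy rate of a stationary Gaussian process rounded with step $\Delta$ has been observed to follow the classical high-resolution formula once $\Delta^2/12$ is added to the spectral density $S$. Here we show that this noise-floor formula is the first term of an asymptotic expansion, and we find all the other terms. The small parameter is the mean $a$ of $w=(1+12S/\Delta^2)^{-1}$, the effective fraction of the band that lies below the quantization noise. The corrections are explicit integrals of $w$ indexed by graphs. After order $M$ the remainder is at most $C_Ma^{M+1}$, where $C_M$, which we do not compute, depends on neither the spectrum nor the step. Strictly bandlimited spectra are allowed. In particular, for small $a$ the formula overestimates the rate by $\frac{3}{100}(1+O(a))\sum_j w_j^4$ nats per sample, where $w_j$ are the Fourier coefficients of $w$, and subtractive dither changes the rate by less than any power of $a$.
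\end{abstract}

\section{Introduction}

The number of bits needed to store a digitized noise record is set by its entropy rate, and even for Gaussian noise this number is not known in closed form. Let $\{X_t\}_{t\in\Z}$ be a real, centered, stationary Gaussian process with an integrable spectral density $S$. Fix a step $\Delta>0$ and put
\[
Y_t=\round(X_t/\Delta),\qquad \bar H=\lim_{n\to\infty}\tfrac1n H(Y_1,\dots,Y_n).
\]
We use natural logarithms and write $\av f=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$, so that $\Var X_t=\av S$.

The classical approximation to $\bar H$ is $\frac12\av{\log(2\pi eS/\Delta^2)}$. It is of no use for a signal that has been filtered so that $S$ is small or zero on part of the band. Magland \cite{Magland} recently proposed the replacement
\[
\Hf=\frac12\av{\log\frac{2\pi e\,(S+v)}{\Delta^2}},\qquad v=\frac{\Delta^2}{12},
\]
and found by simulation that it is often correct to a few millibits per sample. His derivation replaces a lattice sum by an integral and then replaces a non-Gaussian process by a Gaussian one. He left open the size of both errors, the sign of their sum, a lower bound on the rate, and the accuracy of the formula for strictly bandlimited spectra.

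Here we answer these questions whenever a sufficiently small part of the band lies below the noise floor. That part is measured by
\[
w(\omega)=\frac{v}{S(\omega)+v},\qquad w_j=\av{w\,e^{ij\omega}},\qquad a=w_0\in(0,1].
\]
The function $w$ is the Wiener filter that estimates white noise of power $v$ from its sum with $X$. We obtain an expansion of $\bar H$ to every order in $a$, which begins
\begin{equation}\label{eq:first}
\boxed{\;\bar H=\Hf-\frac{3}{100}\av{(w*w)^2}-\frac{9}{250}\av{(w*w)^3}+O(a^5).\;}
\end{equation}
Here $(w*w)(\omega)=\av{w(\cdot)\,w(\omega-\cdot)}$, so that $\av{(w*w)^2}=\sum_jw_j^4$. The constant in the remainder is absolute. No smoothness or positivity of $S$ is assumed, the correlations may have any range, and $S$ may vary with $\Delta$. The general term is indexed by a graph, and its coefficient is built from Bernoulli numbers and the chromatic polynomial.

Equation \eqref{eq:first} gives a reason for the observed accuracy: the error of $\Hf$ is at most cubic in $a$, and its leading coefficient is small. It also shows what the formula misses. The first correction depends on where the spectrum is small, through the number of solutions of $\omega_1+\omega_2=\omega_3+\omega_4$ in the stopband. No formula of Kolmogorov--Szeg\H{o} type can detect this.

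The closest rigorous results on $\bar H$ are much coarser. Geiger and Koch \cite{GK} found the coefficient of $\log(1/\Delta)$ as $\Delta\to0$. Tamir \cite{Tamir} proved an upper bound in terms of the spectrum of $Y$. Zamir and Feder \cite{ZF} bounded the rates of filtered quantizers that use dither, and expressed their redundancy through divergence from Gaussianity.

The Gaussian step is related to the entropic central limit theorem. In fixed dimension the Edgeworth expansion of relative entropy, which for symmetric variables starts with the squared fourth cumulant divided by $48$, was established by Bobkov, Chistyakov and G\"otze \cite{BCG}. Our problem has dimension proportional to the number of summands. Bubeck and Ganguly \cite{BG} gave an upper bound that covers this regime; for a projection onto a fraction $a$ of the dimensions it is at best of order $a^2$ per summand. Expansions of mutual information at low signal-to-noise ratio are also known, see Carmon and Shamai \cite{CS} for channels with memory and Nguyen \cite{Nguyen} for formulas indexed by loop-free graphs. In our notation these concern the limit in which $w$ is small at every frequency, whereas on a stopband $w=1$. To our knowledge even the first correction in \eqref{eq:first}, with a remainder uniform in the spectrum, is new. The tools we borrow are credited where they are used.

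Section 2 separates the two errors and states the results. Section 3 proves that the lattice error is negligible to all orders, and Section 4 expands the Gaussian error. Section 5 works out examples, and Section 6 discusses limitations.

\section{The noise-floor formula and its two errors}

\subsection{The dithered rate}

Let $U_t$ be i.i.d.\ uniform on $(-\Delta/2,\Delta/2)$ and independent of $X$, and let $g$ be the density of $X_1^n+U_1^n$. For an offset $u\in\R^n$ put $Y^u=\round((X_1^n+u)/\Delta)$. Then $P(Y^u=y)=\Delta^ng(\Delta y-u)$, and integrating over $u$ gives the standard identity \cite{ZF}
\begin{equation}\label{eq:dither}
H(Y^{U}\mid U)=h(X_1^n+U_1^n)-n\log\Delta .
\end{equation}
Let $\Hd$ be the limit of this quantity divided by $n$. The two errors of \cite{Magland} are
\[
\el=\Hd-\bar H,\qquad \eg=\Hf-\Hd .
\]
Both are bounded. A cell of one grid on the line meets at most two cells of a translated grid, so
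\begin{equation}\label{eq:hamming}
|H(Y^u)-H(Y^{u'})|\le \log2\cdot\#\{i:u_i-u_i'\notin\Delta\Z\},
\end{equation}
and $|\el|\le\log2$. By the Kolmogorov--Szeg\H{o} formula, $\eg$ is the relative entropy rate of $X+U$ with respect to the Gaussian process with the same covariance. Data processing then gives $0\le\eg\le\frac12\log(2\pi e/12)$.

\subsection{Statement of the results}

Graphs are finite, may have parallel edges, and are counted up to isomorphism. For a connected graph $G$ with vertex set $V(G)$ and $e(G)$ edges, let $\ell(G)=e(G)-|V(G)|+1$. If all degrees are at least four, then
\begin{equation}\label{eq:edges}
\ell(G)\ge e(G)/2+1 .
\end{equation}
Let $\mathcal G$ be the class of connected graphs with no self-loop and no cut vertex in which every degree is even and at least four. By \eqref{eq:edges}, finitely many of them have a given $\ell$.

Orient the edges of $G$ in any way. A \emph{flow} assigns a frequency $\omega_e\in\R/2\pi\Z$ to each edge so that inflow equals outflow at each vertex. The frequencies on the $\ell(G)$ edges outside a spanning tree are free and determine the others. Define
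\[
t_G(w)=\int_{\text{flows}}\prod_e w(\omega_e),
\]
with respect to the uniform probability measure on flows. Bounding $w$ by $1$ on the tree shows that $0\le t_G(w)\le a^{\ell(G)}$.

The cumulants of the centered uniform law of variance one are $\kappa_d=12^{d/2}B_d/d$ for even $d$, where $B_d$ is a Bernoulli number, and zero for odd $d$. Thus $\kappa_4=-6/5$ and $\kappa_6=48/7$. Define
\[
c_G=\frac{\chi_G'(1)}{|\Aut G|}\prod_{x\in V(G)}\kappa_{\deg x},
\]
where $\chi_G$ is the chromatic polynomial and $\Aut G$ includes the permutations of parallel edges. Up to sign, $\chi_G'(1)$ is Crapo's beta invariant \cite{Crapo}.

\begin{theorem}\label{thm:main}
For each integer $M\ge2$ there is a constant $C_M$ such that, for every integrable spectral density $S$ and every $\Delta>0$,
\[
\Big|\,\Hf-\bar H-\sum_{G\in\mathcal G,\ \ell(G)\le M}c_G\,t_G(w)\Big|\le C_M\,a^{M+1}.
\]
\end{theorem}

Two graphs in $\mathcal G$ have $\ell\le4$: a pair of vertices joined by four edges, and a triangle with every edge doubled. Each has $48$ automorphisms, and they give \eqref{eq:first}. Since $0\le w*w\le a$ and $a^4\le\sum_jw_j^4\le a^3$, we obtain the following.

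\begin{corollary}\label{cor:law}
There is an absolute constant $C$ such that, for every $S$ and $\Delta$,
\[
\frac{3}{100}(1-Ca)\sum_{j\in\Z}w_j^4\;\le\;\Hf-\bar H\;\le\;\frac{3}{100}(1+Ca)\sum_{j\in\Z}w_j^4 .
\]
In particular, $\bar H<\Hf$ whenever $a<1/C$.
\end{corollary}

The lattice error contributes to no order of the expansion. Let $h_0^2=\exp\av{\log S}$ be the one-step prediction variance, and let $R=\av{\log(1+S/v)}$.

\begin{theorem}\label{thm:lattice}
For each integer $k\ge1$ there is a constant $C_k$ such that, for every $S$ and $\Delta$:
\begin{enumerate}
\item[(a)] $|\el|\le C_k(\Delta/h_0)^k$, provided $h_0>0$;
\item[(b)] $|\el|\le C_k\big(e^{-kR}+e^{-R/(8a)}\big)$;
\item[(c)] $|\el|\le C_ka^k$.
\end{enumerate}
\end{theorem}

Part (b) shows that $\el\to0$ as $\Delta\to0$ for every nonzero $S$, however large its stopband.

\subsection{Continuity in the spectrum}

In the proofs we rescale so that $\Delta=\sqrt{12}$ and $v=1$. The next lemma lets us add a little white noise to $X$.

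\begin{lemma}\label{lem:cont}
If $\av{|S-S'|}\le\eta\le1$, then each of $\bar H$, $\Hd$ and $\Hf$ changes by at most $C\eta^{1/4}$ when $S$ is replaced by $S'$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
The claim for $\Hf$ holds because $\log(1+S)$ is Lipschitz in $S$. Filter one white noise by $\sqrt S$ and by $\sqrt{S'}$ to obtain $X$ and $X'$ with $\E(X_0-X_0')^2\le\eta$. A centered Gaussian variable of any variance lies within $r$ of a cell boundary with probability at most $Cr$, since its density decreases away from zero. Taking $r=\eta^{1/3}$ and using Chebyshev's inequality, we see that $N=Y_0-Y_0'$ is nonzero with probability at most $C\eta^{1/3}$. Also $|N|\le 1+|X_0-X_0'|$, so $\E|N|\le C\eta^{1/3}$. Comparison with a two-sided geometric law gives $H(N)\le C\eta^{1/3}\log(e/\eta)\le C\eta^{1/4}$, and the two entropy rates differ by at most $H(N)$. The same argument applies to the dithered quantizer, with the entropies conditioned on $U$.
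\end{proof}

\section{The lattice error}

Suppose that we reveal a noisy observation of $X$, with signal-to-noise ratio $s$. The revealed part of $X$ acts as a dither. Once $s$ exceeds a small threshold, the conditional entropy of $Y^u$ is therefore almost independent of $u$. We show that all derivatives of this entropy in $s$ are $O(n)$, and then extrapolate to $s=0$.

\subsection{Cumulant tensors}

The first lemma is an application of Appell polynomials. Their use together with the Poincar\'e inequality, and the evolution of cumulants under Eldan's stochastic localization \cite{Eldan}, are prominent in recent work on the Kannan--Lov\'asz--Simonovits conjecture \cite{BKL,BK}. We prove the forms that we need.

\begin{lemma}\label{lem:flat}
Let $\nu$ be a compactly supported law on $\R^n$ with $\Var_\nu f\le\E_\nu|\nabla f|^2$ for all smooth $f$. For $p,q\ge1$, its cumulant tensor of order $p+q$, viewed as a map $(\R^n)^{\otimes p}\to(\R^n)^{\otimes q}$, has operator norm at most a constant depending only on $p+q$.
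\end{lemma}

\begin{proof}
Let $\Lambda(z)=\log\E_\nu e^{z\cdot x}$ and $P_m(x)=\nabla_z^m e^{z\cdot x-\Lambda(z)}|_{z=0}$. For a symmetric tensor $T$ of order $m\ge1$ with slices $T_j$, the function $P_m\cdot T$ has mean zero and $\partial_j(P_m\cdot T)=mP_{m-1}\cdot T_j$. By induction, $\E_\nu(P_m\cdot T)^2\le(m!)^2|T|^2$, where $|T|$ is the Euclidean norm. Hence $\E_\nu[P_p\otimes P_q]$ has operator norm at most $p!\,q!$.

The generating function of these tensors is $\exp(\Lambda(z+z')-\Lambda(z)-\Lambda(z'))$. Thus $\E_\nu[P_p\otimes P_q]$ is a sum of tensor products of cumulants, over the partitions of the $p+q$ indices in which each block meets both groups. The partition with one block gives the tensor we want. The other terms are bounded by induction on $p+q$, because operator norms multiply under tensor products.
\end{proof}

\subsection{Derivatives of mutual information}

\begin{lemma}\label{lem:deriv}
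Let $V$ be a standard Gaussian vector in $\R^n$ conditioned to lie in a bounded convex set with nonempty interior. Let $O_s=sV+\mathsf B_s$, where $\mathsf B$ is an independent Brownian motion. Then $I(s)=I(V;O_s)$ is smooth on $[0,\infty)$ and $|I^{(k)}(s)|\le C_kn$ for $k\ge1$, with $C_k$ depending only on $k$.
\end{lemma}

\begin{proof}
Put $\Lambda(s,y)=\log\E e^{y\cdot V-s|V|^2/2}$. For a list $J$ of indices, the derivative $K_J=\partial_J\Lambda$ in $y$ is a cumulant of $V$ given $O_s=y$. This conditional law is more log-concave than the standard Gaussian. By the Brascamp--Lieb inequality \cite{BL} it satisfies the hypothesis of Lemma \ref{lem:flat}.

The process $O_s$ is a diffusion with drift $\nabla\Lambda$, so $\frac{d}{ds}\E f(s,O_s)=\E\mathcal Lf(s,O_s)$, where $\mathcal L=\partial_s+\nabla\Lambda\cdot\nabla+\frac12\sum_j\partial_j^2$. All functions to which we apply this are bounded together with their derivatives. Differentiating $\partial_s\Lambda=-\frac12\sum_j(K_{jj}+K_j^2)$ gives
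\begin{equation}\label{eq:generator}
\mathcal LK_J=-\frac12\sum_{\emptyset\ne J'\subsetneq J}\sum_jK_{J'j}K_{(J\setminus J')j},
\qquad
\mathcal L(ff')=f\mathcal Lf'+f'\mathcal Lf+\nabla f\cdot\nabla f',
\end{equation}
where $J'$ ranges over subsets of the positions in $J$. The I--MMSE identity \cite{GSV} states that $I'=\frac12\E\sum_iK_{ii}$, which lies in $[0,n/2]$. Then \eqref{eq:generator} gives $I''=-\frac12\E\sum_{i,j}K_{ij}^2$.

For a graph $G$, let $K_G$ be the scalar obtained by placing a cumulant tensor at each vertex and contracting along the edges. Call $G$ good if it is connected, has no self-loop or cut vertex, and has minimum degree at least two. The graph in $I''$ is a double edge, which is good. By \eqref{eq:generator}, $\mathcal LK_G$ is a fixed linear combination of terms $K_{G'}$. Each $G'$ arises either by joining two distinct vertices with a new edge, or by splitting a vertex into two adjacent vertices that each keep at least one old edge. Both operations preserve goodness. Hence for $k\ge2$, $I^{(k)}$ is a fixed linear combination of the $\E K_G$ over finitely many good graphs.

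It remains to show that $|K_G|\le C_Gn$ for good $G$. The argument is in the spirit of Mingo and Speicher \cite{MS}. By the $st$-numbering theorem \cite{LEC}, the vertices of a connected graph without cut vertices can be ordered so that each one, except the first and the last, has both an earlier and a later neighbor. Contract the tensors in this order. The first and the last have Euclidean norm at most $C\sqrt n$, by Lemma \ref{lem:flat} with $p=1$. Each of the others acts as a bounded operator from its incoming to its outgoing edges, tensored with an identity. The bound follows.
\end{proof}

\subsection{Extrapolation to the undithered quantizer}

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
(a) Put $\rho=\Delta/h_0$. By \eqref{eq:hamming} we may assume $\rho\le1$. Write $X_1^n=\Sigma^{1/2}V$ with $V$ standard Gaussian. The matrix $\Sigma$ is invertible, so the events $\{Y^u=y\}$ are bounded convex sets in $V$. Let $O_s=sV+\mathsf B_s$ and $f_u(s)=H(Y^u\mid O_s)$. The chain rule gives
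\[
f_u(s)=H(Y^u)-\tfrac n2\log(1+s)+I(V;O_s\mid Y^u).
\]
Applying Lemma \ref{lem:deriv} to each cell, we get $|f_u^{(k)}(s)|\le C_kn$ for all $u$, all $s\ge0$ and $k\ge1$.

Next write $X_1^n=m+X'$, where $m=\E[X_1^n\mid O_s]$ has covariance $\frac{s}{1+s}\Sigma$ and $X'$ is independent of $O_s$. Then $f_u(s)=\E\,\Phi_s(m+u)$, where $\Phi_s(b)=H(\round((X'+b)/\Delta))$. Given $m_1,\dots,m_{i-1}$, the variable $m_i$ is Gaussian with variance at least $\frac s{1+s}h_0^2$. For $s\ge\rho$ this is at least $\Delta^2/(2\rho)$. By its Fourier series, the conditional law of $m_i+u_i$ modulo $\Delta$ is then within
\[
\sum_{j\ge1}e^{-\pi^2j^2/\rho}\le2e^{-\pi^2/\rho}
\]
of uniform in total variation. Coupling one coordinate at a time, we can make $m+u$ agree modulo $\Delta$ with an i.i.d.\ uniform vector $U$, except in at most $2ne^{-\pi^2/\rho}$ coordinates on average. Inequality \eqref{eq:hamming}, applied to $X'$, gives $|f_u(s)-\E\Phi_s(U)|\le2ne^{-\pi^2/\rho}$.

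Therefore $d=f_u-f_0$ satisfies $|d(s)|\le4ne^{-\pi^2/\rho}$ for $s\ge\rho$. Its $k$th finite difference satisfies
\[
\Big|\sum_{j=0}^k(-1)^j\binom kj d(j\rho)\Big|\le\rho^k\sup|d^{(k)}|\le C_kn\rho^k .
\]
Isolating the term $j=0$ yields $|H(Y^u)-H(Y^0)|\le C_kn\rho^k$. Average over $u$, use \eqref{eq:dither}, and let $n\to\infty$.

(b) Let $\eta=e^{-R/(2a)}$. By convexity in $w\in[0,1]$,
\[
\log\frac{S+1}{S+\eta}=-\log\big(1-(1-\eta)w\big)\le w\log\frac1\eta .
\]
Hence $\av{\log(S+\eta)}\ge R/2$. Apply (a), with exponent $4k$, to $S+\eta$, and return to $S$ by Lemma \ref{lem:cont}.

(c) Jensen's inequality gives $R=-\av{\log w}\ge\log(1/a)$. Since $a^{1/(8a)}\le C_ka^k$, the claim follows from (b).
\end{proof}

\section{The Gaussian error}

An ordinary Edgeworth expansion cannot be used here, because the relative entropy grows linearly with $n$ and so the density of $X+U$ is far from Gaussian. Each coordinate of its score, however, is close to that of the Gaussian score. We derive an equation for the score and solve it by iteration.

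\subsection{A periodic model}

Index coordinates by $\Z_n=\Z/n\Z$ and fix $A\ge1$. Until Section 4.6, $W$ is a symmetric circulant matrix and $a=W_{00}$. We call $W$ \emph{admissible} if
\[
a\le\tfrac12,\qquad 0\prec W\preceq(1-a^A)I .
\]
If $W$ is admissible, so is $tW$ for $0<t\le1$. Let $X$ be centered Gaussian with covariance $\Sigma=W^{-1}-I$, let $U$ have i.i.d.\ uniform coordinates of variance one, and let $g$ be the density of $Z=X+U$. Write $D(W)$ for the relative entropy of $Z$ with respect to $\mathcal N(0,W^{-1})$.

For a connected graph $G$, possibly with self-loops, fix one vertex $o$ and define
\[
t_G(W)=\sum_{\substack{i:V(G)\to\Z_n\\ i(o)=0}}\ \prod_{\text{edges }xy}W_{i(x)i(y)} .
\]
By Fourier inversion, this is the average over flows with values in $\frac{2\pi}n\Z_n$ of the product of the corresponding eigenvalues of $W$. As before,
\begin{equation}\label{eq:tG}
0\le t_G(W)\le a^{\ell(G)},\qquad t_G(tW)=t^{e(G)}t_G(W).
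\end{equation}
Constants in $O(\cdot)$ may depend on $A$ and on fixed indices such as $k$, $p$ and $M$. Unless stated otherwise, they do not depend on $n$ or on the admissible matrix $W$.

\begin{proposition}\label{prop:periodic}
For every $M\ge2$ and all admissible $W$,
\[
\frac1nD(W)=\sum_{G\in\mathcal G,\ \ell(G)\le M}c_G\,t_G(W)+O(a^{M+1}).
\]
\end{proposition}

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, with functions of $z$ evaluated at $Z$ and $1\le p<\infty$. Put $\partial=\partial/\partial z_0$ and
\[
\psi=-\nabla\log g,\qquad \theta=Wz .
\]
Differentiating the Gaussian convolution gives
\begin{equation}\label{eq:tweedie}
\Sigma\psi(z)=z-\E[U\mid Z=z].
\end{equation}
Since $U$ is bounded, $\psi$ and all its derivatives have polynomial growth. This justifies the integrations by parts below.

\subsection{Smoothness along one coordinate}

The density $g$ varies on the scale $a^{-1/2}$ along each coordinate, even if $\Sigma$ is nearly singular. On the stopband this smoothness has to come from the uniform variables. We extract it by splitting off a smooth component of their law, a device used in \cite{BC} and earlier work.

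\begin{lemma}\label{lem:smooth}
Let $b$ be a fixed bounded measurable function and $g_b(z)=g(z)\,\E[b(U_0)\mid Z=z]$. For all $k\ge0$ and $p$,
\[
\|\partial^kg_b/g\|_p=O(a^{k/2}),\qquad \|\partial^k\psi_0\|_p=O(a^{(k+1)/2}).
\]
\end{lemma}

\begin{proof}
The second bound follows from the first with $b=1$, since $\partial^{k+1}\log g$ is a linear combination of products $\prod_i(\partial^{k_i}g/g)$ with $\sum_ik_i=k+1$.

Let $\beta$ be the probability density proportional to $\exp(-c/(3-u^2))$ on $(-\sqrt3,\sqrt3)$, with $c>0$ so small that $\frac34\beta$ lies below the uniform density. Under $\beta$ all derivatives of $\log\beta$ have moments of every order, and $(\log\beta)'$ has mean zero. Generate each $U_j$ from $\beta$ with probability $3/4$, and otherwise from the remaining part of the uniform law. Let $\mathcal A$ be the set of $j\ne0$ for which $\beta$ was used, and let $\Pi$ be the coordinate projection onto $\mathcal A$. Condition on $\mathcal A$ and on $(U_j)_{j\notin\mathcal A}$, and put
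\[
x=(\Sigma+\Pi)^{-1}e_0,\qquad r=x_0=x^{\mathsf T}\Sigma x+|\Pi x|^2 .
\]

Translating $(X,U)$ by $t(\Sigma x,\Pi x)$ translates $Z$ by $te_0$ and leaves $U_0$ fixed. The log-likelihood ratio of this translation is
\[
\lambda(t)=t\,x\cdot X-\tfrac12t^2x^{\mathsf T}\Sigma x+\sum_{j\in\mathcal A}\log\frac{\beta(U_j-tx_j)}{\beta(U_j)} .
\]
Integrating by parts $k$ times in this direction gives
\[
(-\partial)^kg_b/g=\E[\,b(U_0)\,\Xi_k\mid Z\,],\qquad \Xi_k=\frac{d^k}{dt^k}e^{\lambda(t)}\Big|_{t=0}.
\]
Conditionally, $\lambda'(0)$ is a sum of independent centered variables, and its $L^p$ norm is $O(r^{1/2})$ by the Marcinkiewicz--Zygmund inequality. For $m\ge2$ the triangle inequality bounds the conditional $L^p$ norm of $\lambda^{(m)}(0)$ by $O(r^{m/2})$. By H\"older's inequality the conditional $L^p$ norm of $\Xi_k$ is $O(r^{k/2})$. It therefore suffices to prove that $\E r^m=O(a^m)$ for every integer $m\ge1$.

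The set $\mathcal A$ is distributed as an i.i.d.\ subset of $\Z_n$ of density $3/4$, conditioned to omit $0$. At the cost of a factor $4$ we drop this conditioning, which restores translation invariance. Put $y_j=W^{1/2}e_j$ and $T=\sum_{j\notin\mathcal A}y_jy_j^{\mathsf T}$. Then $|y_j|^2=a$ and $0\preceq T\preceq W$. If $Q$ is the spectral projection of $T$ onto eigenvalues above $3/4$, admissibility gives
\[
r=y_0^{\mathsf T}(I-T)^{-1}y_0\le4a+a^{-A}\,y_0^{\mathsf T}Qy_0 .
\]
For independent symmetric random matrices $N_j$ one has $\E\tr\exp\sum_jN_j\le\tr\exp\sum_j\log\E e^{N_j}$ \cite[Lemma 3.4]{Tropp}. Take $N_j=1_{j\notin\mathcal A}\,y_jy_j^{\mathsf T}/a$. Since $y_jy_j^{\mathsf T}/a$ is a projection,
\[
\sum_j\log\E e^{N_j}=\log\Big(1+\frac{e-1}4\Big)\frac Wa\preceq\frac{I}{2a}.
\]
By translation invariance,
\[
\E\,y_0^{\mathsf T}Qy_0=\tfrac1n\E\tr(WQ)\le\tfrac1n\E\tr Q\le\tfrac1ne^{-3/(4a)}\,\E\tr e^{T/a}\le e^{-1/(4a)} .
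\]
As $y_0^{\mathsf T}Qy_0\le1$, we conclude that $\E r^m=O(a^m+a^{-Am}e^{-1/(4a)})=O(a^m)$.
\end{proof}

Each step of the iteration will lose derivatives. The next lemma, a form of Landau--Kolmogorov interpolation, recovers them. Put $\mathcal D=a^{-1/2}\partial$. Call a family of functions indexed by admissible matrices \emph{tame} if its $L^p$ norm is $O(1)$ for every $p$.

\begin{lemma}\label{lem:interp}
Suppose that $f$ is smooth, that each $\mathcal D^kf$, $k\ge0$, is tame and of polynomial growth, and that $\|f\|_2=O(a^\alpha)$ for some $\alpha\ge0$. Then $\|h\,\mathcal D^kf\|_2=O(a^{\alpha-\delta})$ for every tame $h$, every $k$ and every $\delta>0$.
\end{lemma}

\begin{proof}
For tame $h$ and $u$ and $0<\delta<1$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|hu\|_2\le\|u\|_2^{1-\delta}\big(\E|h|^{2/\delta}u^2\big)^{\delta/2}=O(\|u\|_2^{1-\delta}).
\end{equation}
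Let $\alpha_k$ be the supremum of those $\alpha'\in[0,\alpha]$ for which $\|\mathcal D^jf\|_2=O(a^{\alpha'})$ for all $j\le k$. Then $\alpha=\alpha_0\ge\alpha_1\ge\dots\ge0$. For $k\ge1$, integration by parts gives
\[
\|\mathcal D^kf\|_2^2=\E\big[\mathcal D^{k-1}f\,\big(a^{-1/2}\psi_0\,\mathcal D^kf-\mathcal D^{k+1}f\big)\big].
\]
The function $a^{-1/2}\psi_0$ is tame by Lemma \ref{lem:smooth}. The Cauchy--Schwarz inequality and \eqref{eq:holder} therefore give $2\alpha_k\ge\alpha_{k-1}+\alpha_{k+1}$. A concave nonincreasing sequence that is bounded below is constant. So $\alpha_k=\alpha$ for all $k$, and \eqref{eq:holder} completes the proof.
\end{proof}

\subsection{An equation for the score}

Fix an integer $L\ge4$. We use the cumulant expansion familiar from Stein's method \cite{Barbour}: there is a bounded function $b$ such that, for all smooth $f$,
\begin{equation}\label{eq:stein}
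\E[U_0f(U_0)]=\sum_{m=1}^{L-1}\frac{\kappa_{m+1}}{m!}\,\E f^{(m)}(U_0)+\E[\,b(U_0)f^{(L)}(U_0)\,].
\end{equation}
Indeed, the left side equals the sum for polynomials of degree less than $L$, by the recursion between moments and cumulants. Taylor's formula with integral remainder then expresses their difference as the integral of $f^{(L)}$ against a bounded kernel on $[-\sqrt3,\sqrt3]$.

Apply \eqref{eq:stein} to $f(u)=\tilde g(z-ue_0)$, where $\tilde g$ is the density of $Z-U_0e_0$, and divide by $g(z)$. The term $m=1$ is $\psi_0$ and the term $m=2$ vanishes. In general $(-\partial)^mg/g=(\psi_0-\partial)^m1$, where the operator acts on the constant function $1$. For a vector field $\varphi$, define
\[
\mathcal F(\varphi)_i=\sum_{m=3}^{L-1}\frac{\kappa_{m+1}}{m!}\,(\varphi_i-\partial_i)^m1 ,
\]
and put $F=\E[U\mid Z]-\psi$. Then \eqref{eq:tweedie} and Lemma \ref{lem:smooth} give
\begin{equation}\label{eq:fixed}
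\psi=\theta-WF,\qquad \|F_0-\mathcal F(\psi)_0\|_2=O(a^{L/2}).
\end{equation}

The score determines the entropy. Put
\[
\mathcal J(W)=\E\,\psi^{\mathsf T}W^{-1}\psi-n=\E\,(\theta-\psi)^{\mathsf T}W^{-1}(\theta-\psi)=n\,\E[F_0\,(WF)_0].
\]
Replacing $W$ by $tW$ adds Gaussian noise of covariance $(t^{-1}-1)W^{-1}$ to $Z$. De Bruijn's identity thus gives $\frac d{dt}D(tW)=\mathcal J(tW)/(2t)$. Since $D(tW)\to0$ as $t\to0$ (see Lemma \ref{lem:taylor}),
\begin{equation}\label{eq:debruijn}
D(W)=\int_0^1\mathcal J(tW)\,\frac{dt}{2t}.
\end{equation}

\subsection{Solving the equation by iteration}

A \emph{diagram} $\Gamma$ is a connected graph, possibly with self-loops, together with a root $o$ and some legs attached to its vertices. It defines a vector field with components
\[
p^\Gamma_j=\sum_{\substack{i:V(\Gamma)\to\Z_n\\ i(o)=j}}\ \prod_{\text{edges }xy}W_{i(x)i(y)}\prod_{\text{legs at }x}\theta_{i(x)} .
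\]
Its \emph{order} is $\ell(\Gamma)$ plus half the number of legs. Legs count toward degrees, and self-loops count twice. Diagrams are closed under three operations.
\begin{enumerate}
\item Multiplying $p^\Gamma_j$ by $p^{\Gamma'}_j$ identifies the roots. The orders add, and so do the root degrees.
\item Applying $\partial_j$ to $p^\Gamma_j$ turns a leg into an edge to the root, summed over the legs. The order rises by $1/2$ and the root degree by one. Other degrees are unchanged.
\item Multiplying the vector $p^\Gamma$ by $W$ attaches a new root to the old one by a single edge. The order is unchanged.
\end{enumerate}

Expectations have a similar description. The covariance of $\theta$ is $W$, and for $d\ge3$ the joint cumulant of $\theta_{i_1},\dots,\theta_{i_d}$ is $\kappa_d\sum_jW_{i_1j}\cdots W_{i_dj}$. So $\E p_0^\Gamma$ is a fixed linear combination of numbers $t_G(W)$. Each $G$ is obtained by partitioning the legs into blocks of even size, joining each block of size two into an edge, and joining each larger block to a new vertex. A block of size $d$ raises $\ell$ by $d-1\ge d/2$, so $\ell(G)$ is at least the order of $\Gamma$. Applying this to the even powers of $p_0^\Gamma$ and using \eqref{eq:tG}, we obtain
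\begin{equation}\label{eq:diagram}
\|p_0^\Gamma\|_p=O(a^{\operatorname{order}(\Gamma)})\qquad\text{for every }p .
\end{equation}

\begin{lemma}\label{lem:exist}
For each $L\ge4$ there are finitely many connected graphs $G$ with all degrees at least four, and numbers $c_G'$ independent of $n$ and $W$, such that
\[
\frac1nD(W)=\sum_Gc_G'\,t_G(W)+O(a^{L/2}).
\]
\end{lemma}

\begin{proof}
Define
\[
\psi^{(0)}=\theta,\qquad F^{(j)}=\mathcal F(\psi^{(j)}),\qquad \psi^{(j+1)}=\theta-WF^{(j)} .
\]
By induction, using the three operations, these fields are fixed linear combinations of diagrams whose nonroot vertices have degree at least four. The diagrams in $\psi^{(j)}$ have order at least $1/2$ and root degree at least one. Those in $F^{(j)}$ have order at least $3/2$ and root degree at least three.

We claim that for $0\le j\le L-2$,
\begin{equation}\label{eq:induct}
\|\psi_0-\psi_0^{(j)}\|_2=O(a^{(j+1)/2}),\qquad \|F_0-F_0^{(j)}\|_2=O(a^{(j+2)/2}).
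\end{equation}
By Lemma \ref{lem:smooth} and \eqref{eq:diagram}, the functions $a^{-1/2}\mathcal D^k\psi_0$ and $a^{-1/2}\mathcal D^k\psi_0^{(j)}$ are tame for all $k$ and $j$. In particular, the first bound holds for $j=0$.

Suppose that the first bound holds for $j$, and put $f=a^{-1/2}(\psi_0-\psi_0^{(j)})$. The difference
\[
(\psi_0-\partial)^m1-(\psi_0^{(j)}-\partial)^m1
\]
is a finite sum of terms $a^{m/2}h\,\mathcal D^kf$ with $h$ tame. Apply Lemma \ref{lem:interp} with $\alpha=j/2$ and $\delta=1/2$. For $m\ge3$ each term has $L^2$ norm $O(a^{(j+2)/2})$, and \eqref{eq:fixed} gives the second bound for $j$. Now let $u=F-F^{(j)}$. Translation invariance and $\|W\|\le1$ give
\[
\|(Wu)_0\|_2^2=\tfrac1n\E|Wu|^2\le\|u_0\|_2^2 .
\]
Since $\psi-\psi^{(j+1)}=-Wu$, the first bound holds for $j+1$. This proves \eqref{eq:induct}.

With $\tilde F=F^{(L-2)}$ we get $\mathcal J(W)/n=\E[\tilde F_0(W\tilde F)_0]+O(a^{L/2})$. In every diagram of $\tilde F_0(W\tilde F)_0$ all degrees, including that of the root, are at least four. Taking the expectation preserves this property. Finally, apply the estimate to $tW$ and integrate by \eqref{eq:debruijn}. This divides the coefficient of $t_G(W)$ by $2e(G)$ and preserves the order of the remainder.
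\end{proof}

\subsection{Identifying the coefficients}

Now that a uniform expansion is known to exist, its terms can be read off in a fixed dimension. We use the replica method, which is rigorous here because each Taylor coefficient is a polynomial in the number of replicas.

\begin{lemma}\label{lem:taylor}
For fixed $n$ and $W$, the function $D(tW)/n$ has the asymptotic power series $\sum_{G\in\mathcal G}c_G\,t_G(W)\,t^{e(G)}$ as $t\to0$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $n$ and $W$. Put $\tau=\sqrt t$, and let $\gamma$ be the standard Gaussian measure. After whitening, $D(tW)=\int f_\tau\log f_\tau\,d\gamma$, where $f_\tau$ is the density of $\tau W^{1/2}U+\mathcal N(0,I-\tau^2W)$ relative to $\gamma$. Because $U$ is bounded, for $\tau$ near zero we have $|\log f_\tau(z)|\le C|\tau|(1+|z|^2)$, and each $\tau$-derivative of $\log f_\tau(z)$ is bounded by a polynomial in $|z|$. Hence
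\[
\Psi(q,\tau)=\log\int f_\tau^q\,d\gamma
\]
is jointly smooth for bounded $q$ and small $\tau$. Since $f_0=1$, its Taylor coefficients in $\tau$ are polynomials in $q$. Moreover $D(tW)=\partial_q\Psi(1,\tau)$.

The Laplace transform of $f_\tau\gamma$ satisfies
\[
\int f_\tau(z)\,e^{y\cdot z-|y|^2/2}\,d\gamma(z)=\exp\sum_i\sum_{d\ge4}\frac{\kappa_d\tau^d}{d!}(W^{1/2}y)_i^d
\]
for small $\tau y$. The transform on the left sends a Wick-ordered polynomial in $z$ to the same ordinary polynomial in $y$. The Taylor series of $f_\tau$ in $\tau$ is therefore the Wick ordering of the right side, with $y$ replaced by $z$.

Let $q$ be a positive integer. By Wick's theorem \cite{Janson}, the Gaussian mean of a product of $q$ Wick-ordered monomials is a sum over the pairings of their linear factors in which no pair lies within one monomial. Here the pair $(W^{1/2}z)_i$, $(W^{1/2}z)_j$ contributes $W_{ij}$. Regard each term $\kappa_d(W^{1/2}z)_i^d/d!$ as a vertex of degree $d$, colored by the factor of $f_\tau^q$ from which it comes. The allowed pairings form properly colored graphs. Taking the logarithm keeps the connected ones, so that as a power series
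\[
\Psi(q,\tau)\sim n\sum_G\frac{\chi_G(q)}{|\Aut G|}\Big(\prod_{x\in V(G)}\kappa_{\deg x}\Big)t_G(W)\,\tau^{2e(G)} .
\]
The sum runs over connected graphs without self-loops whose degrees are even and at least four. The coefficients on both sides are polynomials in $q$, so they agree for all real $q$. Differentiate at $q=1$. If $G$ consists of two graphs $G_1$ and $G_2$ joined at a cut vertex, then $\chi_G(q)=\chi_{G_1}(q)\chi_{G_2}(q)/q$ has at least a double zero at $1$. Only the graphs in $\mathcal G$ remain.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:periodic}]
Take $L=4M$. Fix an admissible $W$, apply Lemma \ref{lem:exist} to $tW$, and let $t\to0$. The remainder is $O(t^{2M})$. Comparing with Lemma \ref{lem:taylor}, we obtain the exact identities
\[
\sum_{e(G)=m}c_G'\,t_G(W)=\sum_{G\in\mathcal G,\ e(G)=m}c_G\,t_G(W)\qquad(m<2M).
\]
Substitute these into Lemma \ref{lem:exist} for $W$ itself. By \eqref{eq:edges}, any graph on either side with $\ell(G)\le M$ has fewer than $2M$ edges. The finitely many other terms are $O(a^{M+1})$ by \eqref{eq:tG}.
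\end{proof}

\subsection{Passage to the stationary process}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Again $a=\av w$. Since $\el$, $\eg$ and the $t_G(w)$ are bounded, we may assume $a\le1/4$. By Theorem \ref{thm:lattice}(c), it suffices to prove the expansion for $\eg$.

Put $\eta=a^{4M+4}$. Adding $\eta$ to a Fej\'er mean of $S$ gives an even trigonometric polynomial $S'\ge\eta$, of some degree $m$, with $\av{|S-S'|}\le2\eta$. Let $w'=1/(1+S')$. Then $\av{|w-w'|}\le2\eta$ and $w'\le1-\eta/2$. By Lemma \ref{lem:cont}, passing to $S'$ changes $\eg$ by $O(a^{M+1})$. Every edge of a graph in $\mathcal G$ lies on a cycle, so its frequency in a random flow is uniform. Hence $|t_G(w)-t_G(w')|\le2e(G)\eta$.

Let $W_n$ be the circulant matrix with eigenvalues $w'(2\pi j/n)$. For large $n$ its diagonal entry $a_n$ satisfies $a_n\le2a\le\sqrt a$. With $A=8M+10$ we have $a_n^A\le\eta/2$, so $W_n$ is admissible. Proposition \ref{prop:periodic} applies, with a remainder $O(a^{M+1})$ whose constant depends only on $M$.

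Let $n\to\infty$. Then $t_G(W_n)\to t_G(w')$, as a Riemann sum. Any $n-m$ consecutive coordinates of the periodic model have the same law as a block of $X'+U$, where $X'$ has spectral density $S'$. The conditional differential entropy of the other $m$ coordinates lies between $m\log\Delta$ and $\frac m2\log(2\pi e(1+\av{S'}))$. Also $\frac1n\log\det W_n^{-1}\to\av{\log(1+S')}$. Thus $D(W_n)/n$ converges to the value of $\eg$ for $S'$, and the theorem follows.
\end{proof}

\section{Examples}

\subsection{The first coefficients}

Table \ref{tab:coef} lists the graphs needed for a remainder $O(a^6)$. The list is complete because $e(G)\ge2|V(G)|$ forces $|V(G)|\le\ell(G)-1$, which leaves at most four vertices.

\begin{table}[ht]
\centering
\begin{tabular}{@{}clrrr@{}}
\toprule
$\ell$ & graph and edge multiplicities & $\chi_G'(1)$ & $|\Aut G|$ & $c_G$\\
\midrule
3 & edge $(4)$ & $1$ & $48$ & $3/100$\\
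4 & triangle $(2,2,2)$ & $-1$ & $48$ & $9/250$\\
5 & edge $(6)$ & $1$ & $1440$ & $8/245$\\
5 & triangle $(3,3,1)$ & $-1$ & $72$ & $-24/175$\\
5 & four-cycle $(3,1,3,1)$ & $1$ & $144$ & $9/625$\\
5 & four-cycle $(2,2,2,2)$ & $1$ & $128$ & $81/5000$\\
5 & $K_4$ with two opposite edges doubled & $2$ & $32$ & $81/625$\\
\bottomrule
\end{tabular}
\caption{The terms of $\Hf-\bar H$ through fifth order, in nats per sample.}
\label{tab:coef}
\end{table}

\subsection{Spectra that are positive almost everywhere}

As $\Delta\to0$ with $S$ fixed, $a$ tends to the fraction of the band on which $S=0$. If $S>0$ almost everywhere, Theorem \ref{thm:main} is therefore a complete high-resolution expansion. This remains true when $\log S$ is not integrable and the classical formula equals $-\infty$.

The speed of convergence depends on the zeros of $S$. If $S$ is bounded away from zero, Corollary \ref{cor:law} gives
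\[
\Hf-\bar H\sim\frac3{100}\Big(\frac{\Delta^2}{12}\Big)^4\sum_j\av{e^{ij\omega}/S}^4 ,
\]
an error of order $\Delta^8$. For the first difference, $S=\sigma^2(1-\cos\omega)$, one has $a=(1+24\sigma^2/\Delta^2)^{-1/2}$ and $w_j=a\big(\frac{1-a}{1+a}\big)^{|j|}$. Then $\sum_jw_j^4\sim a^3/4$, and
\[
\Hf-\bar H\sim\frac{3}{400}\Big(\frac{\Delta}{\sqrt{24}\,\sigma}\Big)^3 .
\]

\subsection{Strictly bandlimited spectra}

Suppose that $S$ vanishes exactly on an arc centered at $0$ or $\pi$ that occupies a fraction $\alpha\le1/2$ of the band. As $\Delta\to0$, $w$ tends in $L^1$ to the indicator of the arc, and $w*w$ tends to a triangle of height $\alpha$. The two integrals in \eqref{eq:first} tend to $\frac23\alpha^3$ and $\frac12\alpha^4$. Hence
\[
\limsup_{\Delta\to0}\Big|\,\Hf-\bar H-\frac{\alpha^3}{50}-\frac{9\alpha^4}{500}\Big|\le C\alpha^5
\]
with an absolute constant. For small $\alpha>0$, the error of the noise-floor formula does not vanish at high resolution.

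Now compare two spectra that equal $1$ outside a stopband of small fraction $\alpha$. In the first the stopband is one arc, as above. In the second it consists of two equal arcs centered at $\pm\pi/4$, and $\av{(w*w)^2}$ tends to $\frac12\alpha^3$. The two spectra have the same distribution of values. Yet for all sufficiently small $\Delta$ the second has the larger entropy rate, by $\alpha^3/200+O(\alpha^4)$.

Any approximation of the form $\av{\Phi(S,\Delta)}$ assigns the two spectra the same value, so its worst-case error is at least of order $a^3$. Corollary \ref{cor:law} bounds the error of $\Hf$ by $O(a^3)$. The noise-floor formula therefore has the best possible order of accuracy among formulas of its kind.

\section{Discussion}

We have determined the entropy rate of a quantized stationary Gaussian process to every order in $a$, uniformly over spectra and step sizes. Of the two approximations behind the noise-floor formula, the passage from a lattice sum to an integral affects no order. The whole expansion comes from the non-Gaussianity of the uniform noise, seen through the Wiener filter $w$.

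The results have several limitations. We have not computed the constants $C_M$, so the theorems do not certify a numerical value for a given spectrum and step. In particular, the lowpass examples of \cite{Magland} with measurable error have stopbands covering about half of the band or more, where we cannot say that the remainder is small. We also make no claim that the series converges. When $a$ is not small, Theorem \ref{thm:lattice}(b) still removes the lattice error at high rate, but the Gaussian error is not evaluated.

Finally, the inequality $\bar H<\Hf$ is proved only for small $a$. Whether it holds for every stationary spectrum remains open, and its analogue for general Gaussian vectors is false. Take $\Delta=1$ and the vector $(\xi,2\xi)$, with $\xi$ a centered Gaussian of large variance. The cells cut each unit period of $\xi$ into pieces of lengths $\frac14,\frac14,\frac12$, so the entropy is $h(\xi)+\frac12\log8+o(1)$. The formula gives $h(\xi)+\frac12\log(5\pi e/6)+o(1)$, which is smaller. A proof for all spectra would therefore have to use stationarity.

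\end{document}
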